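# Lower Bounds on Backpressure Delay in Wireless Networks with ON/OFF Links

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how far the delay guarantee of Neely, Modiano, and Rohrs for their backpressure policy, DRPC, can be improved. We treat $N$ node networks with unit packets, independent two-way ON/OFF links, and boundedly many conflicts per link. For uniform traffic at a fixed load on a link-symmetric network with mean hop distance $\bar d$, the guarantee is $O(N\bar d^2)$. We prove that this is the true order of the delay on all such networks, provided the load exceeds a constant below 1 and ties go to the lowest numbered commodity. Under random access, with ties broken by index or uniformly at random, we prove a bound of $\Omega(N\bar d^2/\log N)$ for uniform traffic on every topology, once the throughput passes an explicit threshold. On the two-dimensional torus this bound is $\Omega(N^2/\log N)$ and already holds at a vanishing fraction of capacity, although delay $O(\sqrt N\log N)$ is achievable at any fixed load. Under random access at loads above $1/2$, we also construct traffic that defeats every integer-scaled shortest path bias on the torus and, for the tie rules above, every fixed integer bias on the ring.

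## I. INTRODUCTION

Backpressure allows a wireless network to carry any supportable traffic without knowing the routes, the arrival rates, or the channel statistics. The information needed for routing is stored in the queue lengths, and packets pay for that storage in delay. The usual estimate of this cost comes from a quadratic Lyapunov function. That estimate uses very little about the network, so one might expect it to be far from the truth when the network is large.

In this paper, we test the estimate of Neely, Modiano, and Rohrs [1]. Their Dynamic Routing and Power Control (DRPC) policy has total average backlog $O(N/\epsilon)$ whenever $\epsilon$ can be added to every arrival rate. For planar networks of the Gupta-Kumar type [2], they deduce a delay of $O(N^{3/2})/\delta$, where $\delta=N\epsilon$. At a fixed fraction of capacity, $\delta$ has order $N^{-1/2}$. The guarantee is then $O(N^2)$, although a packet needs only about $\sqrt N$ hops. We show that, on networks with ON/OFF links and for standard ways of breaking ties, the policy really is this slow.

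Earlier work on the scaling of backpressure delay is found in [3-6]. In [3], quadratic growth in the route length is computed for the optimal dual variables of a line network with elastic traffic, and inelastic traffic is treated by an upper bound and simulations. The closest result is that of Stolyar [4], for a single flow through $N$ one-way links in tandem. There, the first queue has mean $\Omega(N)$ at loads above $1/2$, but all queues remain stochastically bounded at loads below $1/4$. Shortest path information is added to backpressure in [1], [5], [6], and [6] uses it to keep a packet from being sent straight back over a link. We know of no earlier lower bound that matches [1] for many commodities with adaptive routing. The bounds below exceed the quadratic law $\bar d^2$ by a factor of about $N$.

Stolyar's result explains the difficulty. Packets only move toward shorter queues, but this does not force long queues at the sources. A move across a difference of one merely exchanges two queue lengths, and a packet can travel arbitrarily far by such exchanges. Our starting point is that on a two-way link these exchanges are reversible. A net flow carried by reversible moves produces entropy. In steady state the irreversible moves must remove this entropy, and each removes only $O(\log N)$. Apart from deliveries, each irreversible move also lowers the Lyapunov function, and only arrivals into long queues can make up the loss.

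The entropy step is in the spirit of the Carne-Varopoulos bound for reversible chains [7] and of thermodynamic uncertainty relations [8], [9]. We also use two standard devices: setting a steady state drift to zero [10], and following the position of a packet in a stack [11].

The contributions are as follows.

- Under random access and sign-blind tie breaking (Definition 1), we bound the rate-weighted backlog from below by the electrical energy of the traffic, for every topology and traffic matrix (Theorem 1).
- With full maximum weight scheduling, uniform traffic, a sufficiently high fixed load, and lowest index tie breaking, the bound of [1] is tight up to a constant on every large link-symmetric network (Theorem 2).
- Under random access at fixed loads above $1/2$, the shortest path bias of [1], at any integer scale and with any tie rule, has worst case delay $\Omega(N^2)$ on the torus (Theorem 3). With sign-blind ties, no fixed integer bias lowers the worst case backlog exponent on the ring (Theorem 4).

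Section II gives the model, and Section III develops the energy and entropy inequalities. Sections IV and V apply them to random and scheduled access, and Section VI treats biased routing.

## II. THE SYSTEM MODEL

### A. Links and Traffic

The network is a connected graph with $N\ge3$ nodes and $m$ links. Each link *conflicts* with at most $\Delta$ others, including all links that share a node with it, and conflict is a symmetric relation. In each slot, every link is independently ON with probability $q\in(0,1)$. Let $S$ be the set of ON links.

An ON link is *clear* if all links that conflict with it are OFF. Link $e$ is clear with probability $p_e\ge q(1-q)^\Delta$. At most one link at a node is clear, so $\sum_{e\ni i}p_e\le1$ and $\sum_ep_e\le N/2$. We consider two access modes.

*Random access:* Only clear links are usable. Here ON may be read as an attempt to seize the channel.

*Scheduled access:* Any conflict-free set of ON links is usable.

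A link that is used carries one packet, in a direction chosen by the controller. Both modes are instances of the model of [1]. The power matrices are the 0/1 matrices supported on an oriented conflict-free set, and the rate $\mu_{ab}$ equals $P_{ab}$ times the indicator that the link is clear (respectively, ON).

Packets destined for node $c$ form *commodity* $c$. Node $i$ holds $U_i^c$ of them, with $U_c^c=0$. At the end of each slot, one packet of commodity $c$ arrives at $i\neq c$ with probability $\lambda_{ic}$, independently of everything else. With $d(i,c)$ the hop distance, let

$$\lambda_{\rm tot}=\sum_{i,c}\lambda_{ic},\qquad \bar d=\frac1{\lambda_{\rm tot}}\sum_{i,c}\lambda_{ic}\,d(i,c).$$

Traffic is *uniform* if all $\lambda_{ic}$ with $i\ne c$ are equal. The *load* is the least $\rho$ with $(\lambda_{ic})\in\rho\Lambda$, where $\Lambda$ is the capacity region of [1]. We always assume $0<\rho<1$.

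Give each link a reference orientation $e=(a,b)$. A *flow* is a family of signed rates $f_e^c$ such that commodity $c$ has net outflow $\lambda_{ic}$ at every $i\ne c$. Write $f_e=\sum_c|f_e^c|$. Under random access, the load is at most $\rho$ exactly when some flow has $f_e\le\rho p_e$ for all $e$.

### B. The Policy

Fix integer biases $V_i^c\ge0$ with $V_c^c=0$, and define the *heights* $h_i^c=U_i^c+V_i^c$. For $e=(a,b)$, let

$$s_e^c=h_a^c-h_b^c,\qquad W_e=\max_c|s_e^c|.$$

In each slot the policy acts as follows.

1) It schedules a usable set $M$ of links with positive weights that maximizes $\sum_{e\in M}W_e$. Ties are resolved by any fixed, possibly randomized, function of $S$ and $W=(W_e)$.

2) Independently on each $e\in M$, it picks a commodity $C_e$ from the *tied set* $\{c:|s_e^c|=W_e\}$. The probability $k_e(U,c)$ of picking $c$ depends only on $e$ and the queues at its two ends. We call $k$ the *tie rule*.

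3) It sends a packet of commodity $C_e$ from the higher end of $e$ to the lower end. If the sender has no such packet, the move is *null*. Otherwise it is *real*.

For $V=0$ this is DRPC. For general $V$ it is the Enhanced DRPC policy of [1] with all priority weights equal to 1. In both modes, every clear link with positive weight is scheduled.

**Definition 1.** A tie rule is *sign-blind* if, whenever $W_e=1$, its probabilities depend only on $e$ and the tied set, and not on the signs of the $s_e^c$.

The *lowest index* rule and the *uniform* rule are sign-blind, as is any priority order that depends on the link. One may instead select a commodity for each direction separately, by lowest index or uniformly, and toss a fair coin if both directions attain $W_e$. We call these the *two-stage* rules. They are not sign-blind, but Theorem 2 covers them.

### C. Steady State and Upper Bounds

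For $V=0$, Theorem 3 of [1] bounds the total average backlog by

$$BN/\epsilon\qquad\text{whenever }(\lambda_{ic}+\epsilon)\in\Lambda, \tag{1}$$

where in our model $B=2+\lambda_{\rm tot}/(2N)\le9/4$. A fixed bias alters each link weight by a bounded amount, so it only changes the constant in the underlying drift inequality.

Hence the time averaged distributions of the queues, started empty, converge to a stationary distribution with finite mean. All expectations below refer to this steady state. Write $\bar U_i^c=\mathbb EU_i^c$ and $\bar U_{\rm tot}=\sum_{i,c}\bar U_i^c$. The average delay is $\bar D=\bar U_{\rm tot}/\lambda_{\rm tot}$, as in Little's Theorem. Asymptotic notation refers to $N\to\infty$, with constants depending only on $q$, $\Delta$, and parameters declared fixed.

**Definition 2.** A network is *link-symmetric* if the graph automorphisms that preserve conflicts act transitively on the links.

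In this case all $p_e$ have a common value $p$. We always give the ring and the $K\times K$ torus ($N=K^2$) link-symmetric conflicts.

Let $\Phi$ be the expected size of a largest usable set. For uniform traffic on a link-symmetric network,

$$\lambda_{\rm tot}=\rho\Phi/\bar d,\qquad pm\le\Phi\le N/2\le m. \tag{2}$$

Indeed, the traffic needs at least $\lambda_{\rm tot}\bar d$ transmissions per slot. Conversely, uniformly random shortest paths load all links equally, and a uniformly random largest usable set serves all links equally. We may therefore take $\epsilon=(1-\rho)\Phi/(\bar dN(N-1))$ in (1), which gives

$$\bar D=O\left(\frac{N\bar d^2}{\rho(1-\rho)}\right). \tag{3}$$

For comparison, we record what a controller that knows the rates can achieve.

**Lemma 1. (A Baseline Policy)** *Fix $\rho<1$. In either access mode, for any traffic of load at most $\rho$, some policy that knows the rates has time average total backlog $O(N\log N)$.*

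*Proof:* A routine frame construction is given in the Appendix. □

At a fixed load in (2), this policy has delay $O(\bar d\log N)$.

## III. ENERGY AND ENTROPY IN STEADY STATE

Let $U$ be the state at the start of a slot, and let $\tilde U$ be the state after the transmissions but before the arrivals.

A real move is a *delivery* if it reaches the packet's destination. It is a *swap* if $W_e=1$ and it is not a delivery. Real moves other than swaps are *irreversible*. A swap exchanges two heights of one commodity, so it preserves the tied set of its link, and picking the same commodity again undoes it.

Let $I$ be the set of irreversible moves in the slot, each recorded by its link, direction, and commodity. We write $e\in I$ if link $e$ carries one.

### A. Energy Balance

Define the *dissipation*

$$R=\mathbb E\sum_{e\text{ carries a real move}}(W_e-1).$$

**Lemma 2. (Energy Balance)** *For every tie rule,*

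$$R\le\sum_{i,c}\lambda_{ic}(\bar U_i^c+V_i^c),\qquad \mathbb E|I|\le R+\lambda_{\rm tot}. \tag{4}$$

*Proof:* Let $L=\sum_{i,c}h_i^c(h_i^c-1)/2$. A real move lowers $L$ by exactly $W_e-1$, and an arrival raises it by the height that it finds. The one slot change of $L$ is integrable. Its mean is zero, as one sees by truncating $L$ and using stationarity and dominated convergence. Thus $R=\sum\lambda_{ic}(\mathbb E\tilde U_i^c+V_i^c)$, and $\mathbb E\tilde U_i^c=\bar U_i^c-\lambda_{ic}$ gives the first claim.

An irreversible move has $W_e\ge2$ or is a delivery. Deliveries occur at rate $\lambda_{\rm tot}$, which gives the second claim. □

In particular, for uniform traffic and $V=0$,

$$\bar D\ge N(N-1)R/\lambda_{\rm tot}^2. \tag{5}$$

### B. Time Reversal

We measure flow by assigning rewards to moves. Fix numbers $g_e^c$ and $\alpha_e$ with $|g_e^c|\le\alpha_e\le1$. A real move of commodity $c$ on $e$ earns $g_e^c$ along the reference orientation and $-g_e^c$ against it. Null moves and links of weight zero earn nothing.

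Let $r_e(u,c)$ be the reward for picking $c$ in state $u$, and put

$$j_e(u)=\sum_ck_e(u,c)\,r_e(u,c),\qquad J=\sum_ep_e\,\mathbb Ej_e(U).$$

Thus $J$ is the mean reward earned on clear links. The failure of the tie rule to be reversible is measured by

$$\Sigma=\mathbb E\sum_{e\text{ carries a swap}}\ln\frac{k_e(U,C_e)}{k_e(\tilde U,C_e)}.$$

For a sign-blind rule, $\Sigma=0$.

Let $H(\cdot)$ denote entropy in nats. Put $H_W=H(W)$ under scheduled access and $H_W=0$ under random access, and let $\chi=\Delta^2+1$. All entropies below are finite, because the queue lengths have finite means.

**Lemma 3. (Time Reversal)** *For every choice of rewards,*

$$2J-\sum_ep_e\alpha_e^2\le5\chi(R+\lambda_{\rm tot}+1)\ln N+\chi(H_W+\Sigma). \tag{6}$$

*Proof:* We may assume $\Sigma<\infty$. Let $Y=I$ under random access and $Y=(I,W)$ under scheduled access. Consider

$$Z=\big(\tilde U,\,Y,\,S,\,M,\,(C_e)_{e\in M\setminus I}\big).$$

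The links of $M$ have disjoint endpoints. On a link of $M\setminus I$ the move was a swap or was null. In either case, repeating the choice $C_e$ in state $\tilde U$ restores the original queues, and

$$r_e(\tilde U,C_e)=-r_e(U,C_e). \tag{7}$$

The remaining moves can be undone from $I$. Hence $Z$ determines $U$. If $\pi$ is the law of $U$, each possible value $z$ of $Z$ therefore has probability

$$P(z)\le\pi(u)\Pr(S)\Pr(M\mid S,u)\prod_{e\in M\setminus I}k_e(u,C_e).$$

We compare $P$ with the following experiment, which runs a fresh slot from $\tilde u$.

1) Draw $\tilde u$, $y$, and $S$ independently from their marginal laws. Call the first two laws $\tilde\pi$ and $\nu$.

2) Under scheduled access, draw $M$ by the scheduler's rule from $S$ and the weights recorded in $y$. Under random access, let $M$ consist of the links of $I$ and all other clear links with $W_e(\tilde u)>0$.

3) Draw $C_e$ from $k_e(\tilde u,\cdot)$ independently on every link, arbitrarily if $W_e(\tilde u)=0$.

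Let $Q$ be the law of this experiment. In an actual slot, a clear link outside $I$ has the same weight in $u$ and $\tilde u$, because no other move touches its endpoints. So whenever $P(z)>0$,

$$Q(z)=\tilde\pi(\tilde u)\,\nu(y)\Pr(S)\Pr(M\mid S,u)\prod_{e\in M\setminus I}k_e(\tilde u,C_e).$$

Adding the independent arrivals to $\tilde U$ produces a state with law $\pi$, so $H(\tilde U)\le H(U)$. It follows that

$$\mathbb E\ln\frac{P(Z)}{Q(Z)}\le H(\tilde U)-H(U)+H(Y)+\Sigma\le H(I)+H_W+\Sigma. \tag{8}$$

Next we show that the reward distinguishes $P$ from $Q$. Define

$$G=\sum_{e\notin I}\xi_e,\qquad \xi_e=1_{[e\text{ clear}]}\,r_e(\tilde u,C_e).$$

When $P(z)>0$, clear links outside $M$ have weight zero, so $G$ is a function of $z$.

Under $Q$, condition on $(\tilde u,y)$. The variable $\xi_e$ depends only on $C_e$ and on the channel states of $e$ and its conflicting links. This set of links meets the corresponding set of at most $\Delta^2$ other links. Greedy coloring thus splits the $\xi_e$ into $\chi$ classes, each consisting of independent variables.

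Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, the conditional mean of $\exp(-\xi_e)$ is at most $\exp(-p_ej_e(\tilde u)+p_e\alpha_e^2)$. Hölder's inequality over the classes gives

$$\mathbb E_Q\exp\big(-(G+\psi)/\chi\big)\le1,\qquad \psi=-\sum_ep_ej_e(\tilde u)+|I|+\sum_ep_e\alpha_e^2,$$

where the term $|I|$ accounts for the links omitted from $G$. Restrict this expectation to outcomes with $P(z)>0$, write it as an expectation under $P$, and apply Jensen's inequality:

$$-\mathbb EG-\mathbb E\psi\le\chi\,\mathbb E\ln\frac{P(Z)}{Q(Z)}. \tag{9}$$

By (7), $-\mathbb EG\ge J-\mathbb E|I|$. The arrivals change $j_e$ by at most 2, and only if one of them occurs at an end of $e$. Stationarity and $\sum_{e\ni i}p_e\le1$ then give $\sum_ep_e\mathbb Ej_e(\tilde U)\ge J-2\lambda_{\rm tot}$. Combining these facts with (8) and (9),

$$2J-\sum_ep_e\alpha_e^2\le\chi\big(H(I)+H_W+\Sigma\big)+2\mathbb E|I|+2\lambda_{\rm tot}.$$

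Finally, $I$ is a random subset of a set with at most $N^3$ elements. With $x=\mathbb E|I|$, subadditivity and concavity of entropy give

$$H(I)\le x+x\ln(N^3/x)\le3x\ln N+1.$$

Using $x\le R+\lambda_{\rm tot}$ and $\chi\ln N\ge2$ proves (6). □

## IV. NETWORKS WITH RANDOM ACCESS

### A. General Topologies

Regard $p_e$ as a conductance, and define the *electrical energy* of the traffic by

$$\mathcal E=\min\Big\{\sum_ef_e^2/p_e\;:\;f\text{ is a flow with }f_e\le p_e\text{ for all }e\Big\}.$$

Every flow has $\sum_ef_e\ge\lambda_{\rm tot}\bar d$. By the Cauchy-Schwarz inequality,

$$\mathcal E\ge2\lambda_{\rm tot}^2\bar d^2/N. \tag{10}$$

**Theorem 1. (Backlog and Electrical Energy)** *Under random access and a sign-blind tie rule, for every network, every traffic matrix of load below 1, and every integer bias,*

$$\sum_{i,c}\lambda_{ic}(\bar U_i^c+V_i^c)\ \ge\ R\ \ge\ \frac{\mathcal E}{5\chi\ln N}-\lambda_{\rm tot}-1.$$

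*Proof:* Let $f_e^c$ be the mean net number of commodity $c$ packets that cross $e$ in a slot. By stationarity this is a flow, and $f_e\le p_e$. Choose $\alpha_e=f_e/p_e$ and $g_e^c=\alpha_e\,{\rm sgn}(f_e^c)$. All moves take place on clear links, so

$$J=\sum_{e,c}g_e^cf_e^c=\sum_ef_e^2/p_e=\sum_ep_e\alpha_e^2.$$

The left side of (6) is therefore at least $\mathcal E$, while $H_W=\Sigma=0$. Lemma 2 supplies the first inequality. □

**Corollary 1. (Uniform Traffic)** *Assume random access, a sign-blind rule, $V=0$, and uniform traffic. If $\min\{\lambda_{\rm tot},\lambda_{\rm tot}^2\}\ge10\chi N\ln N/\bar d^2$, then*

$$\bar D\ge\frac{(N-1)\,\bar d^2}{5\chi\ln N}.$$

*Proof:* By (5), (10), and Theorem 1,

$$\frac{\bar D}{N(N-1)}\ge\frac{2\bar d^2}{5\chi N\ln N}-\frac1{\lambda_{\rm tot}}-\frac1{\lambda_{\rm tot}^2}.$$

Each subtracted term is at most a quarter of the first term. □

On a link-symmetric network at any fixed load, (2) shows that the hypothesis holds once $\bar d$ exceeds a constant multiple of $\ln N$. The bound (3) is then tight to within a factor $O(\log N)$.

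The lower bound does not decrease with the load. On the torus, the hypothesis asks only that $\lambda_{\rm tot}$ exceed a constant multiple of $\ln N$, whereas capacity is $\Theta(\sqrt N)$. The delay is thus $\Omega(N^2/\log N)$ already at a load of order $(\log N)/\sqrt N$. The light load regime of the one-way tandem [4] has no counterpart here at any fixed load.

### B. One Destination per Node

When each node has a single destination, Theorem 1 only gives long queues at the sources. The next lemma shows that these queues spread over the network.

**Lemma 4. (Spreading of Backlog)** *Consider the $K\times K$ torus under random access and any tie rule. Suppose $|V_a^c-V_b^c|\le\beta$ for every link $(a,b)$ and every $c$. Let $X_e=\max_c|U_a^c-U_b^c|$ and $w=\sum_e\mathbb EX_e$. Then*

$$w\le\frac{2(2\beta+1)N}{1-\rho},\qquad \bar U_{\rm tot}\le K^3w. \tag{11}$$

*If $U_{\rm src}$ is the sum of $\bar U_i^c$ over a family of pairs $(i,c)$ with distinct nodes $i$ and distinct commodities $c$, then*

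$$\bar U_{\rm tot}\ge\frac{U_{\rm src}}2\,\min\Big\{K,\frac{U_{\rm src}}{4w}\Big\}^2. \tag{12}$$

*Proof:* Use the Lyapunov function $\sum U_i^c(U_i^c-1)/2$. For the commodity picked on a clear link, the sender's backlog minus the receiver's is at least $W_e-\beta\ge X_e-2\beta$. A real move thus lowers the function by at least $X_e-2\beta-1$. The same bound holds if the move is null or $W_e=0$, since then $X_e\le2\beta$.

Take a flow with $f_e\le\rho p$. Balancing the drift over the $2N$ links as in Lemma 2,

$$p\big(w-2N(2\beta+1)\big)\le\sum_{i,c}\lambda_{ic}\bar U_i^c=\sum_{e=(a,b)}\sum_cf_e^c(\bar U_a^c-\bar U_b^c)\le\rho pw.$$

This proves the bound on $w$.

Now translate the nodes of the family by a vector $v$, one step at a time. In each step, distinct nodes cross distinct links. Therefore

$$\Big|\sum_{(i,c)}\bar U_{i+v}^c-U_{\rm src}\Big|\le|v|_1\,w.$$

For the family of all pairs $(c,c)$ we have $U_{\rm src}=0$. Summing over the $K^2$ translations, each represented with $|v|_1\le K$, completes (11).

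For (12), sum over $v\in\{0,\dots,n\}^2$, where $n=\min\{K-1,\lfloor U_{\rm src}/(4w)\rfloor\}$. Each translation contributes at least $U_{\rm src}/2$, and no queue is counted twice. □

**Corollary 2. (Permutation Traffic)** *Fix $\gamma>0$ and $\rho<1$. On the torus, let every node send at rate $\gamma/K$ to its own distinct destination, with $\bar d\ge\gamma K$ and load at most $\rho$. Under random access, a sign-blind rule, and $V=0$, the delay is $\Omega(N^2/\log^3N)$ and $O(N^2)$.*

*Proof:* Here $\lambda_{\rm tot}=\gamma K$, and $\mathcal E=\Omega(N)$ by (10). For the source-destination pairs, Theorem 1 gives $U_{\rm src}=\Omega(K^3/\log N)$. Lemma 4 gives $w=O(K^2)$, and then places $\bar U_{\rm tot}$ between $\Omega(K^5/\log^3N)$ and $O(K^5)$. □

## V. NETWORKS WITH SCHEDULED ACCESS

A maximum weight scheduler observes the queues, and the term $H_W$ in (6) allows for the use it could make of them. At high load we can control this term: if the dissipation is small, then nearly all weights equal 1. For the lowest index rules, a direct argument also removes the logarithm.

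**Theorem 2. (Tightness of the Drift Bound)** *There are constants $\rho_0<1$ and $C_0$, depending only on $q$ and $\Delta$, with the following property. Consider a link-symmetric network in either access mode, with $V=0$ and uniform traffic of load $\rho\in[\rho_0,1)$.*

*(a) Under the lowest index rule or its two-stage version, if $\bar d\ge16/p$, then $\bar D\ge p(N-1)\bar d^2$.*

*(b) Under any sign-blind rule or the two-stage uniform rule, if $\bar d\ge C_0\ln N$, then $\bar D=\Omega(N\bar d^2/\log N)$.*

Node degrees are at most $\Delta+1$, so the condition in (a) holds for all large $N$. With (3), part (a) gives $\bar D=\Theta(N\bar d^2)$ at each fixed load in $[\rho_0,1)$. This is $\Theta(N^3)$ on the ring and $\Theta(N^2)$ on the torus.

*Proof:* We may assume $\bar d\ge2$. By (2), $\lambda_{\rm tot}\le N/(2\bar d)\le m/\bar d$, so (5) gives

$$\bar D\ge2R\bar d^2. \tag{13}$$

Put $\eta=(1-\rho)/p$. Let the reward of a move be the decrease in the packet's distance to its destination, with $\alpha_e=1$. In steady state the total mean reward per slot is $\lambda_{\rm tot}\bar d=\rho\Phi$.

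Adding all clear links to a schedule leaves it usable. The mean number of scheduled links that are not clear is therefore at most $\Phi-pm$. Hence $J\ge pm-(1-\rho)\Phi\ge pm(1-\eta)$, that is,

$$\sum_e\big(1-\mathbb Ej_e(U)\big)\le\eta m. \tag{14}$$

We have $\Pr[W_e=0]\le1-\mathbb Ej_e(U)$. There are no null moves when $V=0$, so also $p\sum_e\mathbb E(W_e-1)^+\le R$. Thus

$$\sum_e\mathbb E|W_e-1|\le\eta m+R/p. \tag{15}$$

Next we show that swaps are rarely undone. For the rules in the theorem, the choice at $W_e=1$ depends only on the vector $s=(s_e^c)_c$, and we write its law as $k_e(s,c)$. Let $s^{[c]}$ be $s$ with the sign of coordinate $c$ reversed. Define

$$\tau_e=1_{[W_e=1]}\sum_ck_e(s,c)\,k_e(s^{[c]},c).$$

Let $\zeta_e$ be the probability that $e$ makes a delivery, given that it is clear. Then $p\sum_e\zeta_e\le\lambda_{\rm tot}$.

Consider the event that $e$ is clear in two consecutive slots, no packet arrives at its ends between them, and the two moves are a swap and its reverse. The probability of no such arrival is at least $1-2\lambda_{\rm tot}/N\ge1/2$. The event therefore has probability at least $p^2(\mathbb E\tau_e-\zeta_e)/2$.

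On this event the two rewards sum to zero, a shortfall of 2 from their maximum. The shortfall in a clear slot is never negative, and its mean total over two slots is $2p(1-\mathbb Ej_e(U))$. By (14),

$$\sum_e\mathbb E\tau_e\le(2\eta m+\lambda_{\rm tot})/p. \tag{16}$$

*Part (a).* The lowest tied commodity is picked with probability at least $1/2$, whatever the signs. So $\tau_e\ge1/4$ whenever $W_e=1$. By (15) and (16),

$$m-\eta m-R/p\le\sum_e\Pr[W_e=1]\le(8\eta m+4\lambda_{\rm tot})/p.$$

Thus $R\ge pm-9\eta m-4m/\bar d$. This is at least $pm/2$ when $\eta\le p/36$ and $\bar d\ge16/p$. Now apply (13) and $m\ge N-1$.

*Part (b).* We first claim that

$$\Sigma\le4\sum_e\mathbb E\tau_e+\lambda_{\rm tot}\ln(2N). \tag{17}$$

Only the two-stage uniform rule needs attention. Suppose $W_e=1$ and $s$ has $n_+$ positive and $n_-$ negative entries. Let

$$\sigma=\sum_ck_e(s,c)\ln\frac{k_e(s,c)}{k_e(s^{[c]},c)}.$$

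If $n_+,n_-\ge1$, then

$$\sigma\le\frac12\ln\frac{n_-+1}{n_+}+\frac12\ln\frac{n_++1}{n_-}\le\frac1{2n_+}+\frac1{2n_-},\qquad \tau_e\ge\frac1{4(n_++1)}+\frac1{4(n_-+1)}.$$

If one count is zero, then $k_e(s^{[c]},c)\ge1/2$ for each tied $c$, so $\sigma\le\ln2$ and $\tau_e\ge1/2$. In both cases $\sigma\le4\tau_e$. The sum defining $\Sigma$ omits deliveries, and each omitted logarithm is at least $-\ln(2N)$. This proves (17).

For any $t>0$, compare the law of $W_e-1$ with the law on the integers proportional to $\exp(-t|x|)$. Nonnegativity of relative entropy and (15) give

$$H_W\le t(\eta m+R/p)+\frac{2m}{\exp(t)-1}.$$

Substitute this, (16), and (17) into (6), whose left side is at least $pm(1-2\eta)$. Choose $t$ so that $2\chi/(\exp(t)-1)\le p/4$. Then choose $\rho_0$ so that $\eta(2p+\chi t+8\chi/p)\le p/4$. What remains is

$$pm/2\le C_1(R+\lambda_{\rm tot}+1)\ln N.$$

Since $p\ge q(1-q)^\Delta$, all these constants can be chosen from $q$ and $\Delta$ alone. We have $\lambda_{\rm tot}+1\le2m/\bar d$, so a large enough $C_0$ gives $R\ge pm/(4C_1\ln N)$. The result follows from (13). □

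We have not optimized $\rho_0$. In part (a), the proof works for $\rho\ge1-p^2/36$.

## VI. BIASED ROUTING

Theorem 1 bounds heights, so it leaves room for a bias to supply the necessary height without packets. This is the idea behind Enhanced DRPC. We now show that a bias chosen in advance can fail when the traffic requires detours.

### A. Shortest Path Bias

**Theorem 3. (Shortest Path Bias on the Torus)** *Fix $\rho\in(1/2,1)$. On the $K\times K$ torus under random access, with $K\ge8$ divisible by 4, there is a traffic matrix of load $\rho$ with the following property. For every integer $\beta\ge1$ and every tie rule, the bias $V_i^c=\beta\,d(i,c)$ gives*

$$\bar U_{\rm tot}=\Theta(\beta N^{5/2}),\qquad \bar D=\Theta(\beta N^2).$$

*Proof:* Let $\ell=K/4$. Each node $(x,y)$ with $1\le x\le\ell$ sends to $(x+\ell,y)$ at rate $2\rho p/\ell$, so that $\lambda_{\rm tot}=2\rho pK$. Sending half of each stream each way around its row puts rate at most $\rho p$ on every link. Only $2K$ links leave the strip of sources, so the load is exactly $\rho$.

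Queue lengths do not depend on the order of service, so we may treat every queue as a stack. Define the *level* of a packet as the bias of its queue plus its position, counted from 1 at the bottom. A packet moving from $a$ to $b$ leaves level $h_a^c$ and enters level $h_b^c+1\le h_a^c$. Levels therefore never increase.

Call an arrival *low* if it finds fewer than $\beta\ell$ packets in its queue. Its level is then at most $2\beta\ell$. In the column opposite its destination the bias is at least $2\beta\ell$, so every level there is larger. A low packet cannot enter that column, and must instead cross one of the $K$ links between columns $\ell$ and $\ell+1$.

Over $t$ slots, the expected number of low arrivals is thus at most $pKt+\bar U_{\rm tot}$. Letting $t\to\infty$, arrivals that are not low have rate at least $(2\rho-1)pK$. Arrivals are independent of $\tilde U$, so summing over the source-destination pairs gives

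$$U_{\rm src}\ge\beta\ell\sum_{(i,c)}\Pr[\tilde U_i^c\ge\beta\ell]\ge(\rho-\tfrac12)\beta K\ell^2=\Omega(\beta K^3).$$

By (11), $w=O(\beta K^2)$. Hence (11) and (12) give $\bar U_{\rm tot}=\Theta(\beta K^5)$, and dividing by $\lambda_{\rm tot}$ gives the delay. □

### B. Arbitrary Bias

On the ring, any traffic of fixed load has slack $\epsilon=\Omega(N^{-2})$, by (2) and convexity of $\Lambda$. So (1) guarantees backlog $O(N^3)$ with no bias at all. The next result shows that no integer bias improves this exponent. The reason is that the biases of idle commodities also enter the link weights, and active commodities must compete with them.

**Theorem 4. (Every Integer Bias on the Ring)** *Fix $\rho\in(1/2,1)$, and consider the ring under random access and a sign-blind rule. For every integer bias $V$, there is a traffic matrix of load $\rho$ for which $\bar U_{\rm tot}$ and $\bar D$ are both $\Omega(N^3/\log^3N)$. The constants do not depend on $V$.*

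*Proof:* Let $n=\lceil C_2\ln N\rceil$, with $C_2\ge1$ chosen below, and let $\ell=\lfloor N/(2n)\rfloor$. Take $n$ disjoint blocks of $2\ell$ consecutive nodes. In each block, average $V_i^c$ over the $\ell^2$ pairs with $i$ in the first half and $c$ in the second. Select the block with the smallest average $v$.

Give each pair of the selected block rate $2\rho p/\ell^2$, and give all other pairs rate zero. Sending half of each stream each way puts rate $\rho p$ on every link. Only two links leave the sources, so the load is $\rho$.

The middle link of the selected block carries rate at most $p$. Hence every flow with $f_e\le p$, including the actual one, puts rate at least $(2\rho-1)p$ on each link outside that block. There are at least $N/2$ such links. By Theorem 1, for large $N$,

$$R\ge c_1N/\ln N, \tag{18}$$

where $c_1>0$ does not depend on $C_2$ or $V$.

Consider any other block. It contains a pair $(i,c)$ with $V_i^c\ge v$. Commodity $c$ has no packets, so $W_e\ge|V_a^c-V_b^c|$ at all times on every link $e=(a,b)$. Since $V_c^c=0$, these lower bounds sum to at least $v$ over the links of the block. Each of those links makes real moves at rate at least $(2\rho-1)p$. Summing over the $n-1$ other blocks,

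$$R\ge(2\rho-1)p\,\big((n-1)v-N\big).$$

Together with (18), this gives

$$\sum_{i,c}\lambda_{ic}V_i^c=2\rho pv\le\frac{2R}{n-1}\left(\frac1{2\rho-1}+\frac{\ln N}{c_1}\right)\le\frac R2$$

when $C_2$ is large enough. Lemma 2 now yields $\sum\lambda_{ic}\bar U_i^c\ge R/2$. Every rate is at most $2/\ell^2$, so

$$\bar U_{\rm tot}\ge\ell^2R/4=\Omega(N^3/\log^3N).$$

The delay bound follows because $\lambda_{\rm tot}\le2$. □

## VII. CONCLUSIONS

We have shown that the dependence on network size in the DRPC guarantee reflects the behavior of the policy. For uniform traffic on the torus at a fixed load, the $O(N^2)$ delay bound can be improved by at most a logarithm under random access with sign-blind ties. At high loads with lowest index ties, it can be improved by at most a constant in either access mode. A different policy achieves $O(\sqrt N\log N)$, so a factor of nearly $N^{3/2}$ is available, but only by changing the algorithm. Theorems 3 and 4 show that fixed integer biases are not a general remedy.

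Several cases remain open. We do not know whether the logarithm in Theorem 1 is necessary, and we have not determined the joint dependence on $N$ and $1-\rho$. Our proofs do not cover scheduled access at moderate loads, links that are always ON, or non-integer biases. Except in Theorem 3, they also do not cover tie rules that favor moves toward the destination.

## APPENDIX

*Proof of Lemma 1:* By the capacity theorem and Lemma 3 of [1], there are a flow $f$ and a randomized schedule, depending only on the current channel state, that offers each link $e$ with a probability $\mu_e$ satisfying $f_e\le\rho\mu_e$. Adding all clear links, we may assume $\mu_e\ge p_e$. Note that $\sum_ef_e\le N/2$. Decompose $f$ into simple paths, discard cycles, and let each arrival pick its path independently according to this decomposition.

Divide time into frames of $F$ slots. *Job* $k$ consists of moving, for each $j\ge1$, every packet that arrived in frame $k-j$ across the $j$th link of its path, if there is one. It begins at time $kF$ or when job $k-1$ ends, whichever is later. During a job, each link performs one pending move whenever it is offered. If job $k$ starts at time $kF+T_k$ and lasts $\theta_k$ slots, then

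$$T_{k+1}=(T_k+\theta_k-F)^+.$$

The demand of a job on link $e$ is a sum of independent Bernoulli variables with mean at most $\rho\mu_eF$. For $t\ge F-1$, compare both this demand and the number of offers in $t$ slots with $(1+\rho)\mu_et/2$. When $F$ is large enough, Chernoff bounds give

$$\Pr[\theta_k>t]\le2m\exp(-c_2t),$$

where $c_2>0$ depends only on $q,\Delta,\rho$. For a suitable $F=O(\log N)$, the integer variables $\omega_k=(\theta_k-F+1)^+$ therefore satisfy $\mathbb E\omega_k^2\le N^{-4}$.

Unrolling the recursion shows that $T_k$ is at most the largest sum $\sum_{i=r}^{k-1}(\omega_i-1)$ over $r\le k$. Split this sum by the residue of $i$ modulo $N$. Jobs in one residue class use disjoint arrival frames and fresh channel states, so their $\omega_i$ are independent. They are also stochastically dominated by their common law for $i\ge N$.

Kingman's bound [12] states that a random walk with negative drift has expected supremum at most the step variance divided by twice the absolute drift. Each class thus contributes at most $N^{-4}$, and $\mathbb ET_k\le N^{-3}$.

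A packet from frame $k$ with a path of $j$ links has delay at most $(j+1)F+T_{k+j+1}$. At most $N^2F$ packets arrive in a frame, so their expected total delay is at most

$$2F^2\sum_ef_e+N^2F\sum_{j=1}^{N-1}\mathbb ET_{k+j+1}\le NF^2+F.$$

Dividing by $F$, the time average backlog is at most $NF+1=O(N\log N)$. □
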